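# Indexability of Restless Bandits in Exogenous Environments: A Catch-Up Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**—Whittle's index policy is defined only for indexable arms. An electric vehicle (EV) charger is known to be indexable whatever finite Markov chain drives the cost of electricity. The problem of finding the transition laws that give a guarantee of this kind is considered for finite, two-action, discounted arms. An arm is shown to be indexable in every observed finite Markov environment, for every reward depending on the arm and the environment, if and only if an explicit series built from its transition matrices never exceeds one. The series measures how long a copy of the arm that misses one activation takes to catch up. In particular, an arm is indexable whenever its active and passive matrices commute.

For jobs with bounded deadlines the series is a finite sum, and it is also the exact test of indexability for all rewards under constant or Markov costs. Two further results concern general finite arms with rational data. In a constant environment, indexability for all rewards is decidable in polynomial time. For a fixed reward, indexability under all Markov costs is undecidable at every rational discount factor strictly between 1/2 and 1.

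**Index Terms**—Restless multi-armed bandits; indexability; Whittle's index; deadline scheduling; charging of electric vehicles.

## I. Introduction

A large charging facility must decide, in every time slot, which vehicles receive its limited power. Whittle's index policy [1] makes this decision by ranking the chargers with a number computed for each one separately. The number exists only if the charger is *indexable*: paying it more for staying idle must never make it want to charge. Whittle asked for simple sufficient conditions for this property, but it is still usually proved one model at a time [2].

Yu, Xu, and Tong [3] proved indexability for a charger with a fixed rate, a known deadline, and a convex penalty for unfinished demand. Their theorem places no condition on the finite Markov chain that generates the charging cost. This raises three questions.

First, which other arms are insensitive to their environment in this way? Indexability at a constant cost is not enough. Section VI gives a three-state arm that is indexable for every reward and loses the property under a time-varying tariff.

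Second, which features of the charging model matter? Real batteries taper, drivers leave early, and penalties need not be convex.

Finally, can such a guarantee be checked? An operator who revises tariffs or learns rewards from data needs a test that does not have to be repeated after each change.

### A. Summary of Results

All arms in this paper have finitely many states, two actions, and a discount factor $\beta<1$. We call a transition law *universally indexable* if the arm is indexable in every observed finite Markov environment and for every reward, where the reward may depend on the environment.

Our main result, Theorem 1, characterizes these laws. Suppose the passive and active matrices are $P_0$ and $P_1$. For a state $s$, set
$$m_1=P_1(s,\cdot)-P_0(s,\cdot),\qquad m_{k+1}=m_k^+P_0-m_k^-P_1 .$$
The law is universally indexable if and only if
$$\sum_{k\ge1}\beta^k\|m_k\|\le1\quad\text{for every }s,$$
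where $\|\cdot\|$ is total variation. The theorem also covers matrices that are switched by the environment. One consequence is that $P_0P_1=P_1P_0$ implies universal indexability at every discount factor. This accounts for the classical bandit and, after allowing for departures, for the charger of [3].

Theorem 2 treats jobs with bounded deadlines. For them the criterion remains necessary when the cost is constant. If such a job meters its service and carries a further internal state, and lead times can reach three slots, then it is indexable for all rewards and all discount factors exactly when the internal matrices commute.

Theorem 3 gives a polynomial-time test of indexability for all rewards in a constant environment. Theorem 4 shows that if the reward is fixed and only the cost process varies, no algorithm can decide indexability, for any rational $\beta\in(1/2,1)$.

These results concern the existence of the index. They do not assert that the index policy is near optimal.

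### B. Related Work

The indexability of deadline jobs under Markov costs is established in [3], [4]. An earlier model with constant costs and no arrivals is treated in [5]. Particular queueing models in a random environment are studied in [6], [7]. The authors of [8] show that a signal shared by all arms can prevent the Lagrangian relaxation from being asymptotically tight.

For general arms, Niño-Mora's partial conservation laws [9] give sufficient conditions in terms of marginal work, a quantity that we use throughout. When the reward and the environment are both given, indexability can be tested in at most cubic time [10]. The known conditions that do not involve the reward are sufficient ones. They include frozen passive states [1], dual-speed dynamics [11], and the conditions of [12]. The latter cover controlled restarts, $\beta<1/2$, and active and passive rows within total variation $(1-\beta)/\beta$ of each other. Our conditions are necessary as well as sufficient.

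Closest in technique is the theory of linear complementarity problems. Positivity of all marginal works says that the all-ones vector is an "$n$-step vector" of $(I-\beta P_1)(I-\beta P_0)^{-1}$. Pang and Chandrasekaran [13] and Morris and Lawrence [14] relate such vectors to hidden Minkowski matrices. The strict case of Theorem 3 is essentially their result in a new setting, and we add the boundary case. The certificates of Theorem 1 are a time-dependent analogue of their matrix identity. The cancellation in our recursion resembles maximal coupling [15], although the two chains here have different kernels. Theorem 4 uses the undecidability of probabilistic automata [16], which was applied to planning under partial observation in [17].

## II. Problem Formulation

Indexability is a property of a single arm. Section II-A describes the arm, and Section II-B states the property to be characterized.

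### A. An Arm in an Exogenous Environment

We make the following assumptions.

- **A1.** The arm has a finite state space $\mathcal S$ of size $n$. In each slot it is passive ($a=0$) or active ($a=1$).
- **A2.** There is a finite set of *modes*. Mode $j$ has stochastic matrices $P_0^j$ and $P_1^j$ on $\mathcal S$. This family is the *transition law*. We omit $j$ when there is one mode.
- **A3.** An *environment* is an observed finite Markov chain $\omega[t]$ with transition matrix $\Pi$, together with a mode $j(\omega)$ for each of its states. It is not affected by the arm or by the actions.
- **A4.** A *reward* is any real function $R_a(s,\omega)$. The discount factor is $\beta\in(0,1)$.

The extended state is $\tilde s=(s,\omega)$. Its transition operators are
$$(\mathcal L_af)(s,\omega)=\sum_{s',\omega'}P_a^{j(\omega)}(s,s')\,\Pi(\omega,\omega')\,f(s',\omega').\tag{1}$$

An environment is *constant* if it has one state. It is a *clock* if it moves deterministically around a cycle. We speak of a *Markov cost* when $R_a(s,\omega)=r_a(s)-a\,c(\omega)$. In [3], the environment consists of the charging cost and the period of the day, and the period selects the arrival law.

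### B. Indexability and Marginal Work

With a subsidy $\nu$ for each passive slot, the value function solves
$$V^\nu=\max\{R_0+\nu+\beta\mathcal L_0V^\nu,\ R_1+\beta\mathcal L_1V^\nu\}.\tag{2}$$
The *advantage* $\Delta^\nu$ is the second term minus the first.

**Definition 1 (Indexability [1]).** The arm is indexable if the passive set $\{\tilde s:\Delta^\nu(\tilde s)\le0\}$ is nondecreasing in $\nu$ and grows from the empty set to the whole extended state space. The Whittle index of $\tilde s$ is the least $\nu$ at which $\tilde s$ belongs to this set.

**Definition 2 (Universal indexability).** A transition law is universally indexable at $\beta$ if the arm is indexable for every environment and every reward.

For a deterministic stationary policy $\pi$, let $W^\pi(\tilde s)$ be the expected discounted number of activations starting from $\tilde s$. The *marginal work* [9] is
$$w^\pi=1+\beta(\mathcal L_1-\mathcal L_0)W^\pi.\tag{3}$$
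It is the extra work caused by being active rather than passive now, when $\pi$ is followed afterwards. Its role is given by the following standard facts, which are proved in Appendix A.

**Lemma 1.** *Fix an environment.*

1. *For every reward, $\Delta^\nu(\tilde s)$ is continuous and piecewise linear in $\nu$, and tends to $\mp\infty$ as $\nu\to\pm\infty$. Outside a finite set of subsidies, its derivative is $-w^\pi(\tilde s)$ for any policy $\pi$ that is optimal at $\nu$.*
2. *The arm is indexable for every reward if and only if $w^\pi\ge0$ for every $\pi$.*

Lemma 1 alone is not a usable test. Each environment has exponentially many policies, and there are infinitely many environments.

## III. The Catch-Up Criterion

### A. The Catch-Up Recursion

Measures on $\mathcal S$ are row vectors, and $e_s$ is the unit mass at $s$. We write $m=m^+-m^-$ for the decomposition into positive and negative parts, and $|u|$ for the mass of a nonnegative vector $u$. If the entries of $m$ sum to zero, then $\|m\|=|m^+|=|m^-|$.

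Start two copies of the arm at $s$. The first is activated once and then rests. The second rests once and is then activated repeatedly. Whenever the copies place probability on the same state at the same time, that probability is removed from both. For a mode sequence $\mathbf j=(j_0,j_1,\dots)$, the remaining difference is
$$m_1=e_s\big(P_1^{j_0}-P_0^{j_0}\big),\qquad m_{k+1}=m_k^+P_0^{j_k}-m_k^-P_1^{j_k}.\tag{4}$$
Each $m_{k+1}$ is a difference of two nonnegative vectors of mass $\|m_k\|$. Hence $1\ge\|m_1\|\ge\|m_2\|\ge\cdots$. Define the *discounted lag*
$$D(s)=\sup_{\mathbf j}\sum_{k\ge1}\beta^k\|m_k\|.\tag{5}$$

In applications it is often easier to postpone some cancellations.

**Definition 3 (Certificate).** A certificate for $(s,\mathbf j)$ is a sequence of nonnegative row vectors $(u_k,v_k)_{k\ge1}$ with
$$u_1-v_1=e_s\big(P_1^{j_0}-P_0^{j_0}\big),\qquad u_{k+1}-v_{k+1}=u_kP_0^{j_k}-v_kP_1^{j_k}.\tag{6}$$
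Its *weight* is $\sum_{k\ge1}\beta^k|v_k|$.

### B. Characterization of Universal Indexability

**Theorem 1 (Catch-up criterion).** *Under A1–A4, the following are equivalent.*

1. *The transition law is universally indexable at $\beta$.*
2. *The arm is indexable for every clock and every reward.*
3. *$D(s)\le1$ for every $s\in\mathcal S$.*
4. *Every pair $(s,\mathbf j)$ has a certificate of weight at most one.*

*When these hold, every environment and reward satisfy*
$$\Delta^{\nu'}(s,\omega)-\Delta^{\nu}(s,\omega)\le-\big(1-D(s)\big)(\nu'-\nu)\qquad\text{for }\nu'>\nu,\tag{7}$$
*and $1-D(s)$ is the largest constant with this property.*

*Proof:* See Appendix B. ∎

Thus a random environment cannot destroy the guarantee unless some periodic one does. Since $D(s)$ is nondecreasing in $\beta$ and at most $\beta/(1-\beta)$, each law has a critical factor $\beta^*\in[1/2,1]$. It is universally indexable exactly at the discount factors $\beta\le\beta^*$.

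With one mode there is no supremum in (5). The first $H$ terms can be computed for all states in $O(Hn^3)$ operations, and the remainder is at most $\beta^{H+1}/(1-\beta)$. Define the *catch-up time* $\sigma_s\in\{1,2,\dots,\infty\}$ by $\Pr(\sigma_s>k)=\|m_k\|$. Then $D(s)=(\beta-\mathbb E\beta^{\sigma_s})/(1-\beta)$, and the criterion reads
$$\mathbb E\,\beta^{\sigma_s}\ge2\beta-1\quad\text{for every }s.$$
It holds at all discount factors if and only if $\mathbb E\sigma_s\le2$ for every $s$.

### C. Interchange of Actions

**Corollary 1 (Commuting, close, and deterministic actions).**

1. *Suppose there are matrices $C^j$ with $0\le C^j\le\min(P_0^j,P_1^j)$ entrywise and*
$$(P_1^j-C^j)P_0^{i}=(P_0^j-C^j)P_1^{i}\qquad\text{for all modes }i,j.\tag{8}$$
*Then the law is universally indexable at every $\beta$. In particular, this holds for one mode with $P_0P_1=P_1P_0$.*
2. *If $\|e_s(P_1^j-P_0^j)\|\le(1-\beta)/\beta$ for all $s$ and $j$, the law is universally indexable at $\beta$.*
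3. *Suppose there is one mode, action $a$ moves $s$ to $f_a(s)$, and $\beta>(\sqrt5-1)/2$. The law is universally indexable if and only if every $s$ satisfies $f_0(s)=f_1(s)$ or $f_0(f_1(s))=f_1(f_0(s))$.*

*Proof:* For part 1, take $u_1=e_s(P_1^{j_0}-C^{j_0})$ and $v_1=e_s(P_0^{j_0}-C^{j_0})$, with all later vectors zero. This certificate has weight at most $\beta$. Part 2 follows from $\|m_k\|\le\|m_1\|$. In part 3, each $\|m_k\|$ is zero or one, and $\beta+\beta^2>1$. Hence $D(s)\le1$ exactly when $m_2=0$, which is the stated condition. ∎

The matrix $C^j$ represents transitions after which the last action no longer matters, such as a departure. Part 2 shows that the total variation condition of [12] remains valid in every environment.

The commuting case has a direct explanation. Expand (2) for two steps, in the order active–passive for one term and passive–active for the other. The terms $\beta^2\mathcal L_1\mathcal L_0V^\nu$ and $\beta^2\mathcal L_0\mathcal L_1V^\nu$ cancel, leaving
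$$\Delta^\nu=g-(1-\beta)\nu+\beta\mathcal L_1(\Delta^\nu)^+-\beta\mathcal L_0(\Delta^\nu)^-,\tag{9}$$
where $g=(R_1+\beta\mathcal L_1R_0)-(R_0+\beta\mathcal L_0R_1)$. The value function has disappeared. The right side increases with $\Delta^\nu$ and decreases with $\nu$.

## IV. Deadline Scheduling and EV Charging

A *deadline arm* has state $(T,x)$, where $T\in\{0,\dots,\bar T\}$ is the lead time and $x$ is a finite job state. If $T>1$, action $a$ moves the arm to $(T-1,x')$ with probability $K_a(x,x')$. If $T\le1$, the next state is drawn from an arrival law that depends only on the mode. Let $\hat m_k(x)$ be the vectors (4) for the single pair $(K_0,K_1)$, started at $x$.

The arm is *metered* if $x=(B,z)$, with $B\in\{0,\dots,\bar B\}$ and $\bar B\ge1$, and the two components move as follows. Action $a$ changes the remaining request $B$ to $(B-a)^+$. The internal state $z$, such as a temperature, moves according to a stochastic matrix $Z_a$. Put
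$$\delta=\max_z\|e_z(Z_1Z_0-Z_0Z_1)\|.$$

**Theorem 2 (Indexability of deadline arms).**

1. *A deadline arm is universally indexable at $\beta$ if and only if*
$$\sum_{k=1}^{\bar T-1}\beta^k\|\hat m_k(x)\|\le1\qquad\text{for every }x.\tag{10}$$
*If (10) fails, indexability fails for some reward in any given constant environment. Hence (10) also characterizes indexability for all rewards $r_a(T,x)$ and all Markov costs.*
2. *For a metered arm with $\bar T\ge3$, the condition $\beta+\beta^2\delta\le1$ is necessary for (10), and $\beta+\delta\sum_{k=2}^{\bar T-1}\beta^k\le1$ is sufficient. In particular, (10) holds at every discount factor if and only if $Z_0Z_1=Z_1Z_0$.*

*Proof:* See Appendix C. ∎

Commutation remains sufficient when the departure time is not known in advance.

**Corollary 2 (Random departures).** *Let the state be $(T,x)$, where $T$ now ranges over any finite set. Suppose*
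$$P_a^j=G^j\otimes K_a+C^j,$$
*where $G^j$ is substochastic, $C^j\ge0$, and the rows of $C^j$ do not depend on $x$. If the stochastic matrices $K_0$ and $K_1$ commute, the law is universally indexable at every $\beta$.*

*Proof:* Because the rows of $C^i$ do not depend on $x$, we have $(G^j\otimes K_1)C^i=(G^j\otimes K_0)C^i$. The remaining terms on the two sides of (8) are $G^jG^i\otimes K_1K_0$ and $G^jG^i\otimes K_0K_1$, which are equal. ∎

The charger of [3] is the case in which $G^j$ counts down, $K_0=I$, and $K_1$ reduces the demand by one. Since $K_0=I$ commutes with every matrix, it stays indexable under all of the following changes at once:

- The energy delivered in a slot is random, with a law that depends on the state of charge but not on the environment.
- The vehicle leaves at a random time that is not affected by its charge or by the actions.
- The arrival and departure laws depend on the price or the weather.
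- The penalty is arbitrary, for example a fixed fine for any shortfall.

Taking $x$ to record attained service and completion gives the same conclusion for jobs with arbitrary bounded size and patience distributions and arbitrary age-dependent holding costs.

## V. Constant Environments and Fixed Rewards

Definition 2 quantifies over both environments and rewards. We now restrict each in turn. There is one mode throughout this section.

**Theorem 3 (All rewards, constant environment).** *Consider the following linear system in the $n\times n$ matrices $Y_0,Y_1$:*
$$(I-Y_0)(I-\beta P_0)=(I-Y_1)(I-\beta P_1),\qquad Y_0,Y_1\ge0,\qquad Y_1\mathbf 1<\mathbf 1.\tag{11}$$

1. *The system is feasible if and only if $w^\pi>0$ for every policy $\pi$ in the constant environment.*
2. *The arm is indexable for every reward in the constant environment if and only if, for every $\epsilon\in(0,1)$, the system is feasible with $P_1$ replaced by $(1-\epsilon)P_1+\epsilon P_0$.*
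3. *For rational $P_0$, $P_1$, and $\beta$, the property in part 2 is decidable in polynomial time by one linear program.*

*Proof:* See Appendix D. ∎

A given environment can be included in the state of the arm, so the test applies to it as well. The situation is different when the reward is given and the cost process is arbitrary.

**Theorem 4 (Fixed reward, all Markov costs).** *Fix a rational $\beta\in(1/2,1)$. No algorithm decides, given a finite arm with rational $P_0,P_1,r_0,r_1$, whether it is indexable under every Markov cost.*

*Proof:* See Appendix E. ∎

The range of $\beta$ cannot be enlarged, since the answer is always yes for $\beta\le1/2$.

## VI. Examples

*1) The classical bandit.* Let $P_0=I$ and $p=P_1(s,s)<1$. Then (4) gives $m_{k+1}=p\,m_k$, so $\|m_k\|=(1-p)p^{k-1}$ and $\mathbb E\sigma_s=2$. The classical bandit meets the condition for all discount factors with equality.

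*2) A finite buffer.* Let the queue length move from $s$ to $\min\{\bar B,(s-a\eta)^++\xi\}$. Here $\eta$ is a Bernoulli variable with a fixed mean, and the independent number of arrivals $\xi$ has a mode-dependent law. The action has no effect if $s=0$ or $s+\xi>\bar B$. Let $C^j$ collect these transitions. Otherwise both orders of the two actions lead, in law, to $\min\{\bar B,s-\eta+\xi+\xi'\}$. Thus (8) holds, and the queue is indexable for arbitrary holding costs and Markov-modulated arrivals.

*3) A charger that remembers its last action.* If $z$ records whether a metered charger was on in the previous slot, then $\delta=1$. For $\bar T\ge3$ and $\beta>(\sqrt5-1)/2$, Theorem 2 gives a reward for which this charger is not indexable.

*4) Restarts under a tariff.* Suppose every row of $P_1$ is the same. Then (11) is solved by $Y_1=\beta P_0$ and $Y_0=\beta(1-\beta)P_1(I-\beta P_0)^{-1}$. This recovers the indexability of restart arms [12]. A varying cost can destroy it.

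Take three states. The active action sends every state to 1. The passive action sends 1 to 2 and fixes 2 and 3. Let $r_1=0$ and $r_0=(-1-\beta,\ 1-\beta,\ -3)$, and let the successive costs be $3+\beta,\,2,\,0,\,0,\dots$.

For small $|\nu|$, the values from time 2 on are $V(1)=V(3)=0$ and $V(2)=1+\nu/(1-\beta)$. At time 1 they are $V(1)=-1+\nu/(1-\beta)$ and $V(3)=-2$. At time 0, the advantage in state 3 is therefore
$$\Delta^\nu=\frac{2\beta-1}{1-\beta}\,\nu .$$
For every $\beta>1/2$, a small increase in the subsidy makes this state active.

## VII. Conclusion

We characterized the finite, two-action transition laws that are indexable under discounting for every reward and every finite Markov environment. The criterion is that a missed activation can be made up quickly enough. The EV charger meets it because charging now and resting next leaves the same state as the reverse order. One intermediate problem remains open for general arms: indexability for all time-invariant rewards and all Markov costs. Theorem 1 gives a sufficient condition for it, Theorem 3 gives a necessary one, and Theorem 2 settles it for deadline arms.

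## Appendix

### A. Proof of Lemma 1

With subsidy $\nu$, policy $\pi$ has value
$$V_\pi^\nu=V_\pi^0+\nu\big((1-\beta)^{-1}-W^\pi\big).$$
The advantage computed from this value is $\Delta_\pi^\nu=\Delta_\pi^0-\nu w^\pi$.

*Part 1.* The function $V^\nu$ is a maximum of finitely many affine functions of $\nu$. At any $\nu$ where all its coordinates are differentiable, the value of an optimal policy touches it from below and so has the same derivative. The derivative of $\Delta^\nu$ there is $-w^\pi$. The always-passive and always-active policies both have $w^\pi=1$. They are therefore optimal for large positive and large negative $\nu$, respectively, which gives the limits.

*Part 2.* If all marginal works are nonnegative, $\Delta^\nu$ is nonincreasing by part 1, and the arm is indexable.

Conversely, suppose $w^\pi(\tilde s)<0$. Give both actions reward zero at $\tilde s$. At every other extended state, give reward zero to the action of $\pi$ and reward $-1$ to the other action. Then $V^0=V_\pi^0=0$ and $\Delta^0(\tilde s)=0$, so $\tilde s$ is in the passive set at $\nu=0$.

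For small $\nu>0$, the actions of $\pi$ remain strictly optimal away from $\tilde s$, and $\Delta_\pi^\nu(\tilde s)>0$. If $\pi(\tilde s)=1$, then $\pi$ is greedy for its own value. It is therefore optimal, and $\Delta^\nu(\tilde s)>0$. If $\pi(\tilde s)=0$, then $\pi$ can be strictly improved, so its action at $\tilde s$ is not optimal. In both cases $\tilde s$ has left the passive set. ∎

### B. Proof of the Catch-Up Criterion

Statement 1 of Theorem 1 implies statement 2 trivially. Statement 3 implies statement 4 with $u_k=m_k^+$ and $v_k=m_k^-$.

*1) Statement 4 implies statement 1.* We first fix a mode sequence $(j_t)$ and arbitrary decision rules $a_t\in\{0,1\}^{\mathcal S}$. Let $W_t$ be the column vector of expected activations from time $t$ on, discounted to time $t$. Put
$$w_t=\mathbf 1+\beta\big(P_1^{j_t}-P_0^{j_t}\big)W_{t+1}.$$
With $\circ$ denoting the entrywise product, $W_t$ can be written in two ways:
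$$W_t=\beta P_0^{j_t}W_{t+1}+a_t\circ w_t=\mathbf 1+\beta P_1^{j_t}W_{t+1}-(\mathbf 1-a_t)\circ w_t.\tag{12}$$

Take a certificate of weight at most one for $s$ and $(j_t,j_{t+1},\dots)$. At time $t+k$, multiply the first form in (12) by $u_k$ and the second by $v_k$. Subtracting and using (6),
$$(u_k-v_k)W_{t+k}=-|v_k|+h_k+\beta(u_{k+1}-v_{k+1})W_{t+k+1},$$
where
$$h_k=u_k(a_{t+k}\circ w_{t+k})+v_k\big((\mathbf 1-a_{t+k})\circ w_{t+k}\big).$$
By (6), $|u_k|=|v_k|$. The weight is finite and the $W_t$ are uniformly bounded, so $\beta^k(u_k-v_k)W_{t+k}\to0$. Since $w_t(s)=1+\beta(u_1-v_1)W_{t+1}$, telescoping gives
$$w_t(s)=\Big(1-\sum_{k\ge1}\beta^k|v_k|\Big)+\sum_{k\ge1}\beta^kh_k.\tag{13}$$
The first term is nonnegative. The second is a nonnegative combination of marginal works at strictly later times.

Suppose first that $a_t=0$ for $t\ge H$. Then $w_t=\mathbf 1$ for $t\ge H$, and backward induction in (13) gives $w_t\ge0$ for all $t$. Truncating general decision rules at $H$ and letting $H\to\infty$ gives the same conclusion for them. By (13) again, $w_0(s)$ is at least one minus the weight of the certificate.

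Now take any environment and any policy $\pi$, and condition on the entire path of the environment. By (1), the arm then follows the modes $j_t=j(\omega[t])$ and the decision rules $a_t=\pi(\cdot,\omega[t])$. Hence
$$w^\pi(s,\omega)=\mathbb E\big[w_0(s)\mid\omega[0]=\omega\big]\ge0.$$
Lemma 1 gives indexability.

*2) Statement 2 implies statement 3.* Fix $s$, $\mathbf j$, and $H$. Use the clock on $\{0,\dots,H\}$ that has mode $j_k$ in state $k$. Let $\pi(y,k)=1$ exactly when $k\ge1$ and $m_k(y)<0$.

Compare being active and being passive at $(s,0)$, with $\pi$ followed afterwards. The difference between the laws of the arm at time 1 is $m_1$. If the difference at time $k\le H$ is $m_k$, its positive part is passive and its negative part is active. The difference at time $k+1$ is then $m_{k+1}$, and the difference in activation probability at time $k$ is $-\|m_k\|$. Therefore
$$\Big|\,w^\pi(s,0)-1+\sum_{k=1}^H\beta^k\|m_k\|\,\Big|\le\frac{\beta^{H+1}}{1-\beta}.\tag{14}$$
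By statement 2 and Lemma 1, $w^\pi(s,0)\ge0$. Letting $H\to\infty$ and taking the supremum over $\mathbf j$ gives $D(s)\le1$.

*3) The slope.* With the certificate $(m_k^+,m_k^-)$, step 1 gives $w^\pi(s,\omega)\ge1-D(s)$. Lemma 1 then gives (7).

By (14), there are clocks and policies with $w^\pi(s,0)$ arbitrarily close to $1-D(s)$. Give the actions of such a policy reward zero and all other actions reward $-1$. The policy is then optimal near $\nu=0$, where $\Delta^\nu(s,0)$ has slope $-w^\pi(s,0)$. So the constant cannot be increased. ∎

### C. Proof of Theorem 2

*Part 1.* Start (4) at $(T,x)$. If $T\le1$, then $m_1=0$. Otherwise $m_k=e_{T-k}\otimes\hat m_k(x)$ for $k\le T-1$. At the next step the positive and negative parts have equal mass and move by the same arrival law, so $m_T=0$. Thus (10) is statement 3 of Theorem 1.

Suppose (10) fails at $x$, and fix a constant environment. Let $\pi(\bar T-k,y)=1$ exactly when $1\le k\le\bar T-1$ and the entry of $\hat m_k(x)$ at $y$ is negative. The lead time now serves as the clock in step 2 of Appendix B, and the two laws agree from time $\bar T$ on. Hence
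$$w^\pi(\bar T,x)=1-\sum_{k=1}^{\bar T-1}\beta^k\|\hat m_k(x)\|<0.$$
Lemma 1 gives a reward for which the arm is not indexable. This reward is a Markov cost with $c=0$, which proves the last assertion of part 1.

*Part 2.* Start at $x=(1,z)$. The two actions lead to different values of $B$, so $\|\hat m_1\|=1$. Moreover,
$$\hat m_2=e_0\otimes e_z(Z_1Z_0-Z_0Z_1).$$
Maximizing over $z$ gives the necessary condition.

For sufficiency, states with $T\le1$ have the zero certificate. For $s=(T,x)$ with $T\ge2$, take $u_1=e_sP_1^{j_0}$ and $v_1=e_sP_0^{j_0}$. Afterwards, let $u_{k+1}$ and $v_{k+1}$ be the positive and negative parts of $u_kP_0^{j_k}-v_kP_1^{j_k}$.

Both orders of the two actions change $B$ to $(B-1)^+$. Hence $|v_1|=1$, $|v_k|\le\delta$ for $2\le k\le T-1$, and $v_k=0$ for $k\ge T$. The weight is at most one under the stated condition, and Theorem 1 applies. Finally, the sufficient condition always holds if $\delta=0$, and the necessary one fails near $\beta=1$ if $\delta>0$. ∎

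### D. Proof of Theorem 3

For $d\in[0,1]^n$, let $P_d$ be the matrix whose row $i$ is $(1-d_i)e_iP_0+d_ie_iP_1$. Define
$$W^d=(I-\beta P_d)^{-1}d,\qquad w^d=\mathbf 1+\beta(P_1-P_0)W^d.$$
These are continuous in $d$, and they agree with (3) for $d\in\{0,1\}^n$.

*Part 1.* Suppose (11) holds. As in (12),
$$(I-\beta P_0)W^d=d\circ w^d,\qquad (I-\beta P_1)W^d=\mathbf 1-(\mathbf 1-d)\circ w^d.$$
Applying both sides of the equation in (11) to $W^d$ gives
$$w^d=(\mathbf 1-Y_1\mathbf 1)+Y_0(d\circ w^d)+Y_1\big((\mathbf 1-d)\circ w^d\big).$$
Thus $w^d\ge0$ implies $w^d>0$. The set $\{d:w^d\ge0\}$ is therefore both open and closed in the cube. It contains $d=0$, so it is the whole cube.

Conversely, suppose all marginal works are positive, and fix $s$. The map
$$\mu\mapsto\beta e_s(P_1-P_0)+\beta(\mu^+P_0-\mu^-P_1)$$
is a contraction in $\ell_1$. Let $\mu$ be its fixed point, and let $d$ be the indicator of $\{\mu<0\}$. Then $\mu=\beta e_s(P_1-P_0)(I-\beta P_d)^{-1}$, so
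$$1-|\mu^-|=1+\mu d=w^d(s)>0.$$
Use $\mu^+$ and $\mu^-$ as row $s$ of $Y_0$ and $Y_1$, respectively. The fixed-point equation is row $s$ of the equation in (11).

*Part 2.* For the perturbed pair of matrices, policy $d\in\{0,1\}^n$ has transition matrix $P_{(1-\epsilon)d}$ and marginal work $w^{(1-\epsilon)d}$. Define
$$\phi_s(d)=\det\begin{pmatrix}I-\beta P_d&d\\-\beta e_s(P_1-P_0)&1\end{pmatrix}=\det(I-\beta P_d)\,w^d(s).$$
The factor $\det(I-\beta P_d)$ is positive. Each $d_i$ occurs affinely in a single row, so $\phi_s$ is affine in each variable. Hence
$$\phi_s\big((1-\epsilon)d\big)=\mathbb E\,\phi_s(d'),\tag{15}$$
where $d'$ is obtained by changing each 1 in $d$ to 0 independently with probability $\epsilon$.

If all marginal works are nonnegative, (15) is positive, because $d'=0$ has positive probability and $\phi_s(0)>0$. If some marginal work is negative, (15) is negative for small $\epsilon$. Lemma 1 and part 1 complete the proof.

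*Part 3.* Let $b$ be a common denominator of the entries of $\beta P_0$ and $\beta P_1$. At a vertex of the cube, a negative value of $\phi_s$ is at most $-b^{-(n+1)}$. Every row of the matrix defining $\phi_s$ has $\ell_1$ norm at most 3, so $|\phi_s|\le3^{n+1}$. Thus (15) differs from $\phi_s(d)$ by at most $2n\epsilon\,3^{n+1}$.

It therefore suffices to test $\epsilon=1/\big(3n(3b)^{n+1}\big)$, which has polynomially many bits. For this $\epsilon$, replace the strict inequality in (11) by $Y_1\mathbf 1\le(1-t)\mathbf 1$, maximize $t$, and check whether the optimum is positive. ∎

### E. Proof of Undecidability

We use the following result [16]. Given rational stochastic matrices $A_0,A_1$, a rational distribution $p$, a 0–1 vector $f$, and a rational $\lambda\in[0,1]$, it is undecidable whether some binary word $b_1\cdots b_l$ satisfies $pA_{b_1}\cdots A_{b_l}f>\lambda$. Call such a word *accepted*, and put $g=f-\lambda\mathbf 1$. We construct an arm that is indexable under every Markov cost if and only if no word is accepted.

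*1) The arm.* Let $q=1/(2\beta)$. Because $\beta>1/2$, there is a rational $\theta\in(0,1)$ such that $\gamma=\theta\beta^2/(1-\beta)$ lies in $(1-\beta,1)$. Choose a rational $\epsilon>0$ with $2\epsilon\le1-\theta$ and
$$\eta:=\frac{2\epsilon\beta}{1-\beta}<\min\{1-\gamma,\ \gamma-(1-\beta)\}.$$

The states are listed below. Unspecified rewards $r_a$ are zero, and all unspecified probability goes to an absorbing state $\partial$.

- Each automaton state $i$ has copies $I_i$ and $I_i'$. At $I_i$, the active action earns $g(i)$ and leads to $\partial$, and the passive action leads to $I_i'$ with probability $q$. At $I_i'$, action $a$ leads to $I_k$ with probability $qA_a(i,k)$.
- The states $h_+$ and $h_-$ have active rewards $2$ and $-2$. Each stays in place with probability $q$ under either action.
- The states $x'$ and $y'$ are absorbing, with active rewards $-4$ and $4$.
- The state $x$ leads to $x'$ with probability $\theta$ under either action.
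- The state $y$ leads to $y'$ with probability $\theta$ under either action. If active, it also leads to $I_i$ with probability $\epsilon p(i)$. If passive, it also leads to each of $h_+$ and $h_-$ with probability $\epsilon$.
- The state $o$ leads to $x$ if active and to $y$ if passive.

*2) Values.* Fix a Markov cost and a subsidy. Up to an additive constant, the subsidy replaces $c$ by $\hat c=c+\nu$. Define
$$U(s,\omega)=V^\nu(s,\omega)-V^\nu(\partial,\omega),\qquad \Lambda(\omega)=\mathbb E_\omega\sum_{t\ge0}2^{-t}\big(2-|\hat c(\omega[t])|\big)^+.$$
Let $\alpha$ be the policy that is active exactly when $\hat c<0$. It minimizes the cost on every path and is optimal at $\partial$.

From an automaton state, a reward $g(i)\in[-1,1]$ is collected at most once. Hence $|U|\le1$ there, and $|\Delta^\nu+\hat c|\le1+2\beta q=2$. The action of $\alpha$ therefore loses at most $(2-|\hat c|)^+$ against the optimal action. Given the path of the environment, the arm is still outside $\partial$ at time $t$ with probability at most $q^t$. Summing the discounted losses shows that, from an automaton state, the value of $\alpha$ is within $\Lambda(\omega)$ of the optimum.

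The path of the environment determines the actions of $\alpha$. Start from $I_i$ with $i\sim p$. If these actions begin with $0b_10b_2\cdots0b_l1$, the expected discounted reward from $g$ is
$$J=4^{-l}\,pA_{b_1}\cdots A_{b_l}\,g.$$
If they have no such prefix, it is $J=0$.

At $h_\pm$ the action does not affect the transition, so the myopic action is optimal. The identity
$$(2-\hat c)^++(-2-\hat c)^+-2(-\hat c)^+=(2-|\hat c|)^+$$
gives $U(h_+,\omega)+U(h_-,\omega)=\Lambda(\omega)$. Consequently
$$\Phi(\omega):=\sum_ip(i)U(I_i,\omega)-U(h_+,\omega)-U(h_-,\omega)\le\mathbb E_\omega J,\tag{16}$$
with equality if $\Lambda(\omega)=0$. The advantages at $x$ and $y$ are
$$\Delta^\nu(x,\omega)=-\hat c(\omega),\qquad\Delta^\nu(y,\omega)=-\hat c(\omega)+\beta\epsilon\,\mathbb E_\omega\Phi(\omega[1]).\tag{17}$$

*3) Marginal works.* Let $\pi$ be any policy. At $\partial$, $h_\pm$, $x$, $x'$, and $y'$, we have $w^\pi=1$. At $y$, the two transition laws differ by at most $2\epsilon$ in total variation, so $w^\pi\ge1-\eta>0$.

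At an automaton state, each step sends the arm to $\partial$ with probability at least $1-q$ under either action. Coupling these events shows that the laws following the two first actions differ by at most $q^k$ at time $k$. Thus $w^\pi\ge1-\sum_{k\ge1}(\beta q)^k=0$.

Only $o$ remains. Expanding (3) for two steps gives
$$w^\pi(o,\omega)=1+\beta\,\mathbb E_\omega\big[\pi(x,\omega[1])-\pi(y,\omega[1])\big]+\theta\beta^2\,\mathbb E_\omega\big[W^\pi(x',\omega[2])-W^\pi(y',\omega[2])\big]+\zeta,\tag{18}$$
where $|\zeta|\le\eta$ accounts for the transitions from $y$ to $I_i$ and $h_\pm$.

*4) No word is accepted.* Then $J\le0$ on every path, so $\Phi\le0$ by (16). At any subsidy, take the optimal policy that is active exactly when $\Delta^\nu>0$. By (17), it satisfies $\pi(y,\omega)\le\pi(x,\omega)$. Equation (18) gives $w^\pi(o,\omega)\ge1-\gamma-\eta>0$. By part 1 of Lemma 1, every advantage is nonincreasing in $\nu$. The arm is indexable under every Markov cost.

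*5) Some word $b_1\cdots b_l$ is accepted.* Use the deterministic environment $0\to1\to\cdots\to2l+3$, whose last state is absorbing. Let $c(2),\dots,c(2l+2)$ spell $0b_1\cdots0b_l1$, with cost $3$ for the letter 0 and cost $-3$ for the letter 1. Set $c(2l+3)=3$. At $\nu=0$ we have $\Lambda(2)=0$, so $\Phi(2)=J>0$. Set $c(1)=\beta\epsilon J/2$.

By (17), $\Delta^0(x,1)<0<\Delta^0(y,1)$. From time 2 on, $x'$ is strictly passive and $y'$ is strictly active. These inequalities persist for small $|\nu|$. For every policy that is optimal at such a subsidy, (18) gives
$$w^\pi(o,0)\le1-\beta-\gamma+\eta<0.$$
Hence $\Delta^\nu(o,0)$ is strictly increasing near $\nu=0$. The environment never returns to 0, so $c(0)$ can be chosen to make $\Delta^0(o,0)=0$ without changing any later value. The state $(o,0)$ then leaves the passive set as $\nu$ increases from zero, and the arm is not indexable. ∎
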